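\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb}
\allowdisplaybreaks

\let\pa\partial
\let\na\nabla
\let\eps\varepsilon
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\Err}{{\mathcal E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\cin}{c^{\rm in}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Chemotactic random walkers with singular sources]{Chemotactic random walkers \\ that sense their own singular sources}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A system of random walkers is studied, in which every walker follows the gradients of chemicals emitted by all walkers, itself included. Geltner and J\"ungel treated Lipschitz continuous emission profiles. Here, the profile is a measure that gives mass $O(r^{d-\alpha})$ to balls of radius $r\le1$ and satisfies a cancellation condition, which holds for all even measures. The coefficients and the initial concentrations are bounded and Lipschitz continuous. For $\alpha\le 1$, we prove global strong existence, pathwise uniqueness among solutions with $3/4$-H\"older continuous drift part, and the convergence of the Gaussian regularizations. This covers the Dirac source on the line and the secretion from a spherical membrane in every dimension. The result extends to $\alpha<3/2$ for coefficients with Lipschitz continuous derivatives. If the profile is even and the coefficients do not depend on the concentrations, we obtain existence, convergence, and uniqueness in an explicit class for the whole subcritical range $\alpha<2$.
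\end{abstract}

\maketitle

\section{Introduction}

Growing neurites are steered by chemical cues, some of which are secreted by their own tips. Segev and Ben-Jacob \cite{SeBe00} described the tips as random walkers that carry point sources of these cues. Geltner and J\"ungel \cite{GeJu25} analyzed the following version of the model, for positions $X=(X_1,\ldots,X_m)$ and concentrations $c=(c_1,\ldots,c_n)$:
\begin{align}
  & \dd X_j = \sum_{i=1}^n b_{ji}\big(c(X_j,t),t\big)\na c_i(X_j,t)\dd t
  + \sigma_j\dd W_j, \quad j=1,\ldots,m, \label{1.X} \\
  & \pa_t c_i - D_i\Delta c_i + \lambda_i c_i
  = \sum_{l=1}^m a_{il}\big(c(X_l,t),t\big)\eta(x-X_l(t))
  \quad\mbox{in }\R^d,\quad i=1,\ldots,n, \label{1.c} \\
  & X(0)=X^0, \quad c(0)=c^0. \label{1.ic}
\end{align}
Here, $W_1,\ldots,W_m$ are independent Brownian motions in $\R^d$, $a_{il}$ are emission rates, $b_{ji}$ are sensitivities of either sign, and $\eta$ is the emission profile. The existence and uniqueness result \cite[Theorem 1]{GeJu25} requires that $\eta$ is Lipschitz continuous and integrable.

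We ask how singular $\eta$ may be. The difficulty is that $\na c$ is evaluated exactly where the source is located. Suppose that $\eta$ is a measure that gives mass $O(r^{d-\alpha})$ to balls of radius $r$. Thus, $\alpha=0$ for bounded functions, $\alpha=1$ for surface measures, and $\alpha=d$ for the Dirac measure $\delta_0$. The signal emitted $\tau$ time units ago has a gradient of order $\tau^{-(\alpha+1)/2}$. If $\alpha\ge1$, this bound is not integrable at $\tau=0$, and we have to exploit the oscillations of the path to define the drift. Under Brownian rescaling to the time scale $\tau$, the coupling is multiplied by $\tau^{1-\alpha/2}$. Therefore, we call the range $\alpha<2$ subcritical.

Earlier work on such particle systems either smoothes the source or removes the action of a walker on itself. Smooth sources are treated in \cite{BuFa17,GeJu25}. The closest result for singular sources is due to Jabir, Talay, and Toma\v{s}evi\'c \cite{JTT18}. For $d=1$, $\eta=\delta_0$, constant coefficients, and without self-interaction, they obtain weak existence and uniqueness in law (for square-integrable drifts) from Girsanov's theorem. Fournier and Toma\v{s}evi\'c \cite{FoTo23,FoTo26} construct and approximate the corresponding planar system for small sensitivities, again without self-interaction. Singularities of the heat equation along prescribed rough paths are described in \cite{FOY21}. Giles and Gr\"afner \cite{GiGr25} construct the one-dimensional self-repelling Brownian polymer, which formally corresponds to one walker and a chemical that does not diffuse. We are not aware of a well-posedness result for \eqref{1.X}--\eqref{1.ic} with a singular measure $\eta$ in which the self-interaction is retained.

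Our main result, Theorem \ref{thm.ex} in Section \ref{sec.ex}, gives global strong existence, pathwise uniqueness among solutions with $3/4$-H\"older continuous drift part, and the convergence of the regularized systems. It holds for $\alpha\le1$ under the assumptions of \cite{GeJu25} on $a_{il}$ and $b_{ji}$, and for $\alpha<3/2$ if these functions also have Lipschitz continuous derivatives. We need bounded Lipschitz initial concentrations and a cancellation condition on $\eta$, but no smallness or sign condition. In particular, the mollifier can be removed from the model in one space dimension. In Section \ref{sec.sub}, we reach all $\alpha<2$ for even $\eta$ and coefficients that do not depend on $c$, with a different uniqueness class. For $3/2\le\alpha<2$, the case of concentration-dependent coefficients remains open. In Section \ref{sec.disc}, we show that our uniform estimate fails for the planar Dirac source ($\alpha=2$), and that uniqueness may fail if $c^0$ is merely square integrable.


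\section{Existence and uniqueness of solutions}\label{sec.ex}

Let $W=(W_1,\ldots,W_m)$ be a Brownian motion with respect to a filtration $(\F_t)$ satisfying the usual conditions, and set $\sigma W=(\sigma_1W_1,\ldots,\sigma_mW_m)$. With the heat kernel $\Phi_t(x)=(4\pi t)^{-d/2}\exp(-|x|^2/(4t))$, we define
\begin{align*}
  K_i(\cdot,\tau) = e^{-\lambda_i\tau}\Phi_{D_i\tau}*\eta, \quad
  \cin_i(\cdot,t) = e^{-\lambda_it}\Phi_{D_it}*c_i^0.
\end{align*}
A {\em solution} to \eqref{1.X}--\eqref{1.ic} on $[0,T]$ consists of a continuous adapted process $X$ and a random function $c$, which is a.s.\ bounded and continuous on $\R^d\times[0,T]$, such that
\begin{align}
  c_i(x,t) &= \cin_i(x,t) + \sum_{l=1}^m\int_0^t
  a_{il}\big(c(X_l(s),s),s\big)K_i(x-X_l(s),t-s)\dd s, \label{2.mild} \\
  X_j(t) &= X_j^0+\sigma_jW_j(t) + \lim_{\eps\to0}\sum_{i=1}^n\int_0^t
  b_{ji}\big(c(X_j(r),r),r\big)\na(\Phi_\eps*c_i)(X_j(r),r)\dd r, \label{2.sol}
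\end{align}
where the limit exists in probability for every $t$. The solution is {\em strong} if it is adapted to the augmented filtration generated by $X^0$ and $W$. For $\eps\in(0,1]$, we denote by $(X^\eps,c^\eps)$ the solution for the smooth profile $\eta_\eps=\Phi_\eps*\eta$; see Lemma \ref{lem.pde}. If $\eta=\delta_0$, this is the Gaussian mollifier used in \cite{GeJu25}.

\begin{theorem}[Existence and uniqueness]\label{thm.ex}
Assume the following:
\begin{itemize}
\item[\rm (A1)] $\sigma_j>0$, $D_i>0$, $\lambda_i\ge0$, and $T>0$.
\item[\rm (A2)] $X^0$ is $\F_0$-measurable, and $c^0$ is bounded and Lipschitz continuous.
\item[\rm (A3)] $a_{il}$, $b_{ji}:\R^n\times[0,T]\to\R$ are bounded and Lipschitz continuous.
\item[\rm (A4)] $\eta$ is a signed Radon measure, and there are $\alpha\in[0,2)$ and $C>0$ such that $|\eta|(B)\le Cr^{d-\alpha}$ for all balls $B$ of radius $r\le1$.
\item[\rm (A5)] $\int_0^1|\na(\Phi_\tau*\eta)(0)|\dd\tau<\infty$.
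\end{itemize}
Furthermore, let one of the following conditions hold:
\begin{itemize}
\item[\rm (a)] $\alpha\le1$;
\item[\rm (b)] $\alpha<3/2$, and $\na_ca_{il}$, $\na_cb_{ji}$ exist and are Lipschitz continuous on $\R^n\times[0,T]$.
\end{itemize}
Then \eqref{1.X}--\eqref{1.ic} has a strong solution $(X,c)$ with $X-\sigma W\in C^{3/4}([0,T])$ a.s., and every solution with this regularity coincides with it a.s. Moreover, $(X^\eps,c^\eps)\to(X,c)$ uniformly, in probability, as $\eps\to0$.
\end{theorem}

Assumption (A5) ensures that the mean velocity that a Brownian walker induces on itself is finite. It holds if $\eta$ is even, if $\eta$ vanishes near the origin, or if $\alpha<1$. Hence, case (a) includes
\begin{itemize}
\item the point source $\eta=\delta_0$ for $d=1$;
\item the surface measure of a compact Lipschitz hypersurface not containing the origin;
\item every $\eta\in L^p(\R^d)$ with $d<p\le\infty$ (take $\alpha=d/p$), in particular all profiles of \cite{GeJu25}.
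\end{itemize}
If $\alpha<1$, estimate \eqref{2.K1} below shows that $\na c$ is bounded and continuous for $t>0$. Then \eqref{2.sol} is the usual integral form of \eqref{1.X}, and uniqueness holds among all solutions.

We explain the idea of the proof. We write $X=X^0+\sigma W+\varphi$ and sort the drift by the age $\tau$ of the signal. For the action of a walker on itself, we subtract the same expression evaluated along $\sigma W$. The remainder is integrable in $\tau$, while the subtracted term oscillates and is treated as a Young integrator. Working with a H\"older continuous perturbation of the noise is a familiar device in regularization by noise \cite{CaGu16,GaGe22}. For the action of the other walkers, we prove a Gaussian upper bound for adapted H\"older perturbations of Brownian motion, which takes the place of Girsanov's theorem. In the difference of two solutions, each dyadic range of ages then makes a contribution of the same order. This logarithmic loss is overcome by an argument of Osgood type, in the spirit of \cite{Yud63}.

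Lemmas \ref{lem.K}--\ref{lem.osg} hold for every $\alpha<2$. We fix
\begin{align*}
  & 0<\nu<\kappa<\min\{1/2,1-\alpha/2\}, \quad 1/2<\gamma<1/2+\kappa, \\
  & \kappa_0=1-\alpha/2-\kappa, \quad \theta=(1/2+\kappa-\gamma)/4, \quad
  h_k=T\exp(-2^k)\quad(k\ge1).
\end{align*}
The $\gamma$-H\"older seminorm on $[0,T]$ is denoted by $[\,\cdot\,]_\gamma$, the norm of $L^p(\Omega)$ by $\|\cdot\|_p$, and $C$ is a generic deterministic constant. We often omit the indices $i,j,l$. The measures $\eta_\eps$, $\eps\in[0,1]$, where $\eta_0=\eta$, satisfy (A4) with the same constant. Therefore, all estimates that rely on (A4) hold uniformly for the corresponding kernels $K^\eps$. We also use the singular Gronwall lemma \cite[Lemma 7.1.1]{Hen81}: for nonnegative $z,f\in L^1(0,T)$,
\begin{align}\label{2.gron}
  z\le f+Ct^{\kappa-1}*z \quad\mbox{implies that}\quad z\le f+C't^{\kappa-1}*f,
\end{align}
where $*$ is the convolution on the half-line. In this case, $\|z\|_{L^p(0,t)}\le C\|f\|_{L^p(0,t)}$ for all $t\le T$ and $1\le p\le\infty$.

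\begin{lemma}\label{lem.K}
Let $\rho(\cdot,\tau)=\Phi_{\Lambda\tau}*|\eta|$ with $\Lambda=4\max_iD_i$. For $0<\tau\le T$, $\tau'\le\tau$, and $q\le3$, we have $\rho(x,\tau)\le C\tau^{-\alpha/2}\le C\tau^{\kappa-1}$ and
\begin{align}
  & |\na^qK(x,\tau)| \le C\tau^{-q/2}\rho(x,\tau), \label{2.K1} \\
  & |\na^qK(x,\tau)-\na^qK(x',\tau')| \le C\big(|x-x'|^2+\tau-\tau'\big)^\nu
  \bigg(\frac{\rho(x,\tau)}{\tau^{q/2+\nu}}
  + \frac{\rho(x',\tau')}{(\tau')^{q/2+\nu}}\bigg), \label{2.K2} \\
  & |\na^q(K^\eps-K)(x,\tau)| \le C\eps^{\kappa_0}\tau^{\kappa-1-q/2}. \label{2.K3}
\end{align}
The terms evaluated at $(x',\tau')$ are set to zero if $\tau'\le0$.
\end{lemma}

\begin{proof}
The bound for $\rho$ follows from (A4) after covering $\R^d$ by cubes of side length $\sqrt\tau$. For every $q$, $|y|^2\le\tau$, and $D_i\tau/2\le t\le D_i\tau$, the inequality $|x+y|^2\ge|x|^2/2-\tau$ gives
\begin{align*}
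  |\na^q\Phi_t(x+y)|\le Ct^{-q/2}\Phi_{2t}(x+y)\le C\tau^{-q/2}\Phi_{\Lambda\tau}(x).
\end{align*}
This proves \eqref{2.K1} for every $q$. Together with the mean-value theorem and $\pa_\tau K_i=(D_i\Delta-\lambda_i)K_i$, it also proves \eqref{2.K2} if $|x-x'|^2+\tau-\tau'<\tau/2$. Otherwise, \eqref{2.K2} follows from \eqref{2.K1} and the triangle inequality. Finally, $K^\eps-K=\int_0^\eps\Phi_t*\Delta K\dd t$, so the left-hand side of \eqref{2.K3} is at most $C\tau^{-(\alpha+q)/2}\min\{1,\eps/\tau\}$, and the minimum is at most $(\eps/\tau)^{\kappa_0}$.
\end{proof}

We note for later use that, by (A2),
\begin{align}\label{2.cin}
  |\cin|+|\na\cin|\le C, \quad |\na^2\cin|+|\pa_t\cin|\le Ct^{-1/2}, \quad
  |\pa_t\na\cin|\le Ct^{-1}.
\end{align}
As in \cite{GeJu25}, we first solve the parabolic equations along a given path.

\begin{lemma}\label{lem.pde}
For every continuous path $X=\xi$ and $\eps\in[0,1]$, equation \eqref{2.mild} with kernel $K^\eps$ has a unique bounded continuous solution $c^\eps[\xi]$. Its value at time $t$ depends only on $\xi|_{[0,t]}$, and
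\begin{align}
  |c^\eps[\xi](x,t)-c^\eps[\xi](x',t')| &\le C\big(|x-x'|^2+|t-t'|\big)^\nu,
  \label{2.hol} \\
  \sup|c^\eps[\xi]-c^0[\bar\xi]| &\le C\big(\eps^{\kappa_0}
  +\sup|\xi-\bar\xi|^{2\nu}\big), \label{2.cont}
\end{align}
where $C$ is independent of $\xi$, $\bar\xi$, and $\eps$. For $\eps>0$, system \eqref{1.X}--\eqref{1.ic} with profile $\eta_\eps$ has a unique solution. It is strong, and $X^\eps-\sigma W$ is Lipschitz continuous.
\end{lemma}

\begin{proof}
Since $|K^\eps|\le C\tau^{\kappa-1}$, the right-hand side of \eqref{2.mild} is a contraction for the norm $\sup_{x,t}e^{-Lt}|c(x,t)|$ if $L$ is large. Estimate \eqref{2.hol} follows from \eqref{2.K2}, \eqref{2.cin}, and $\int_0^T\tau^{\kappa-1-\nu}\dd\tau<\infty$. It only uses the boundedness of the emission rates. By \eqref{2.K2}, \eqref{2.K3}, and \eqref{2.hol}, the function $z(t)=\sup_x|c^\eps[\xi]-c^0[\bar\xi]|(x,t)$ satisfies the hypothesis of \eqref{2.gron}, with $f$ equal to the right-hand side of \eqref{2.cont}.

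If $\eps>0$, all spatial derivatives of $K^\eps$ are bounded. By \eqref{2.cin} and Gronwall's lemma, the drift in \eqref{1.X} at time $t$ is then bounded and Lipschitz continuous in $\xi|_{[0,t]}$, with the integrable constant $C_\eps t^{-1/2}$. A Picard iteration for each path of $W$ finishes the proof.
\end{proof}

The next lemma is the Gaussian upper bound. The perturbation need not have bounded variation.

\begin{lemma}\label{lem.gauss}
Let $\widetilde W$ be an $(\F_t)$-Brownian motion in $\R^d$, $D>0$, and $\xi=\sqrt{2D}\,\widetilde W+\psi$ on $[s,t]\subset[0,T]$, where $\psi$ is adapted and $\gamma$-H\"older continuous on $[s,t]$ with a deterministic constant $M$. Then, for all bounded continuous $f\ge0$,
\begin{align*}
  \E\big[f(\xi(t))\,|\,\F_s\big]\le C_1(\Phi_{C_2(t-s)}*f)(\xi(s)),
\end{align*}
where $C_1,C_2>0$ depend only on $d$, $D$, $\gamma$, $M$, and $T$.
\end{lemma}

\begin{proof}
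By Brownian scaling, which replaces $M$ by at most $MT^{\gamma-1/2}$, we may assume that $[s,t]=[0,1]$. For $\zeta,v>0$, the inequality $|x+y|^2\ge|x|^2/(1+\zeta)-|y|^2/\zeta$ yields
\begin{align}\label{2.harn}
  \Phi_v(x+y)\le(1+\zeta)^{d/2}\exp\bigg(\frac{|y|^2}{4\zeta v}\bigg)
  \Phi_{(1+\zeta)v}(x).
\end{align}
Set $t_k=1-2^{-k}$, $\zeta_k=2^{-k(\gamma-1/2)}$, and $\Pi=\prod_{k\ge1}(1+\zeta_k)<\infty$. For fixed $N$, define $v_N=D2^{-N}$ and $v_{k-1}=(1+\zeta_k)v_k+D2^{-k}$. By backward induction, $D2^{-k}\le v_k\le D2^{-k}\prod_{k'>k}(1+\zeta_{k'})$. The increment $y=\psi(t_k)-\psi(t_{k-1})$ satisfies $|y|^2/(\zeta_kv_k)\le M^2\zeta_k/D$. We remove it by means of \eqref{2.harn} and then integrate over the Brownian increment:
\begin{align*}
  \E\big[(\Phi_{v_k}*f)(\xi(t_k))\,|\,\F_{t_{k-1}}\big]
  \le e^{C\zeta_k}(\Phi_{v_{k-1}}*f)(\xi(t_{k-1})).
\end{align*}
We iterate this inequality, use $\sum_k\zeta_k<\infty$ and $\Phi_{v_0}\le\Pi^{d/2}\Phi_{\Pi D}$, and let $N\to\infty$.
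\end{proof}

From now on, all processes $X$ have the form $X=X^0+\sigma W+\varphi$, where $\varphi$ is continuous and adapted and $\varphi(0)=0$. A family of such processes is called {\em admissible} if the random variables $[\varphi]_\gamma$ are a.s.\ finite and tight. We denote by $R\ge1$ a generic random constant. It may depend on the members of the families under consideration and on $\eps$, but it is tight with respect to them. It does not depend on $k$ or on the time variables.

For two processes $X$ and $\bar X$, we set $X^{(\zeta)}=\bar X+\zeta(X-\bar X)$ and
\begin{align*}
  w(r,\tau) &= 1_{\{\tau<r\}}\sum_{j\ne l}\int_0^1
  \rho\big(X^{(\zeta)}_j(r)-X^{(\zeta)}_l(r-\tau),\tau\big)\dd\zeta, \\
  g(r) &= r^{-1/2}+\int_0^T\tau^{-1/2-\kappa}w(r,\tau)\dd\tau, \quad
  g_k(r) = \int_{h_k}^T\tau^{-1}w(r,\tau)\dd\tau.
\end{align*}
When only one process is considered, we take $\bar X=X$. These quantities control the interaction of different walkers.

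\begin{lemma}\label{lem.cross}
{\rm (i)} Let $\ell\in(0,T]$, $\bar X=X$, and $|\varphi(t)-\varphi(s)|\le|t-s|^\gamma$ whenever $|t-s|\le\ell$. Then there is $R$ with $\E R\le C$, uniformly in $\ell$, such that
\begin{align*}
  \int_s^t\int_0^T\tau^{-1/2}w\dd\tau\dd r\le R(t-s)^{\gamma+\theta}
  \quad\mbox{for }0\le t-s\le\ell.
\end{align*}
{\rm (ii)} If $X$ and $\bar X$ belong to admissible families, then for all $s<t$ and $k\ge1$,
\begin{align}
  & \int_s^t\int_0^{h_k}\tau^{-1/2}w\dd\tau\dd r\le Rh_k^\theta(t-s)^\gamma,
  \label{2.M1} \\
  & \int_s^tg\dd r\le R(t-s)^{\kappa/2}, \quad
  \int_s^tg_k\dd r\le R2^k\big(k(t-s)\big)^{\kappa/2}. \label{2.M2}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $\varphi$ and $\bar\varphi$ are $\gamma$-H\"older continuous with a deterministic constant $M$ on all intervals of length $\ell$. In this proof, $C$ may depend on $M$ but not on $\ell$. We claim that
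\begin{align}\label{2.Ew}
  \E[w(r,\tau)\,|\,\F_s]\le C(\tau+r-s)^{\kappa-1}\quad\mbox{for }0<r-s\le\ell.
\end{align}
If $\tau\ge(r-s)/2$, this is the bound for $\rho$. Otherwise, we apply Lemma \ref{lem.gauss} first to $X_j^{(\zeta)}(\cdot)-X_l^{(\zeta)}(r-\tau)$ on $[r-\tau,r]$ and then to $X_j^{(\zeta)}-X_l^{(\zeta)}$ on $[s,r-\tau]$. This bounds the left-hand side by $C\sup\Phi_v*|\eta|$, with $v$ comparable to $r-s$, and \eqref{2.Ew} follows.

Let $\chi\ge0$ be a weight such that $\int_0^T\chi(\tau)(\tau+v)^{\kappa-1}\dd\tau\le Nv^{\vartheta-1}$ for $0<v\le T$ and some $N,\vartheta>0$. Set $I(t)=\int_0^t\int_0^T\chi w\dd\tau\dd r$. By \eqref{2.Ew}, $\E[I(t)-I(s)\,|\,\F_s]\le CN(t-s)^\vartheta$ for $t-s\le\ell$. We write the $p$th power of $I(t)-I(s)$ as $p!$ times an integral over ordered times and condition successively. This argument of Khasminskii, which is also used in \cite{JTT18}, gives for all integers $p\ge1$
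\begin{align}\label{2.khas}
  \|I(t)-I(s)\|_p\le C_pN(t-s)^\vartheta\quad\mbox{for }t-s\le\ell.
\end{align}
Since $(\tau+v)^{\kappa-1}$ is bounded by both $\tau^{2\theta-1/2}v^{\gamma+2\theta-1}$ and $v^{\kappa-1}$, we may choose $(\chi,N,\vartheta)$ as
\begin{align*}
  \big(\tau^{-1/2}1_{\{\tau<h\}},\,Ch^{2\theta},\,\gamma+2\theta\big), \quad
  \big(\tau^{-1/2-\kappa},\,C,\,\kappa\big), \quad
  \big(\tau^{-1}1_{\{\tau>h_k\}},\,2^k,\,\kappa\big).
\end{align*}

For (i), we take the first choice with $h=T$ and $p>1/\theta$. By Kolmogorov's criterion, the $p$th moment of the $(\gamma+\theta)$-H\"older seminorm of $I$ on an interval of length $2\ell$ is at most $C\ell^{p\theta}$. It remains to sum over $O(1/\ell)$ overlapping intervals.

For (ii), we stop $\varphi$ and $\bar\varphi$ when one of their H\"older seminorms on $[0,t]$ exceeds $M$. This changes the processes only on an event whose probability is uniformly small for large $M$. Thus, we may use \eqref{2.khas} with $\ell=T$. Let $I_k$ and $I_k'$ correspond to the first choice with $h=h_k$ and to the third choice. For large $p$, Kolmogorov's criterion gives
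\begin{align*}
  \E\sum_{k\ge1}\Big(\big(h_k^{-\theta}[I_k]_\gamma\big)^p
  + \big(2^{-k}k^{-\kappa/2}[I_k']_{\kappa/2}\big)^p\Big)
  \le C\sum_{k\ge1}\big(h_k^{p\theta}+k^{-p\kappa/2}\big)\le C.
\end{align*}
The second choice yields the bound for $g$ in the same way.
\end{proof}

The following lemma of Osgood type is adapted to \eqref{2.M1}--\eqref{2.M2}.

\begin{lemma}\label{lem.osg}
For all numbers $R\ge1$ and $\zeta>0$, there exists $\Err_0>0$ with the following property. Let $0\le\Err\le\Err_0$, let $y\ge0$ be continuous, and let $f_k\ge0$ be such that, for all $k\ge1$ and $0\le s\le t\le T$,
\begin{align}\label{2.osg}
  y(t)\le R2^k(\Err+h_k^\theta)+\int_0^tyf_k\dd r, \quad
  \int_s^tf_k\dd r\le R2^k\Big(k(t-s)+\big(k(t-s)\big)^{\kappa/2}\Big).
\end{align}
Then $y\le\zeta$ on $[0,T]$.
\end{lemma}

\begin{proof}
Set $z_k=\exp(-\theta2^k)$ and choose $s_0>0$ such that $R(s_0+s_0^{\kappa/2})\le\theta/4$. Suppose that $\Err\le z_k$ and $y\le z_k$ on $[0,s)$. For $s\le t\le\min\{s+s_0/k,T\}$, Gronwall's lemma gives
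\begin{align*}
  y(t)\le CRk2^kz_k\exp(\theta2^k/4)=CRk2^kz_k^{3/4}\le z_k^{1/2}=z_{k-1},
\end{align*}
provided that $k\ge k_0(R)$. We enlarge $k_0$ such that $z_{k_0-1}\le\zeta$, choose $k_1$ with $\sum_{k=k_0}^{k_1}s_0/k>T$, and set $\Err_0=z_{k_1}$. Starting from $s=0$, we apply the previous step for $k=k_1,k_1-1,\ldots$ until $T$ is reached.
\end{proof}

For the rest of this section, let $\alpha<3/2$. Then we can choose
\begin{align*}
  \gamma=3/4, \quad 1/4<\beta<\nu<\kappa, \quad\mbox{so that }4\theta=\kappa-1/4.
\end{align*}
We measure differences of concentrations in an integral norm. For a function $f$, extended by zero to negative times, let
\begin{align*}
  \omega_t(f;\ell)=\int_0^t|f(r)-f(r-\ell)|\dd r, \quad
  \|f\|_{\beta,t}=\sup_{0<\ell\le T}\ell^{-\beta}\omega_t(f;\ell).
\end{align*}
Observe that $\int_0^r|f|\dd s\le r^\beta\|f\|_{\beta,t}$ for $r\le t$. We need Young's estimate \cite{You36} and a variant for this norm.

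\begin{lemma}\label{lem.young}
Let $f$ be continuous, $Z$ be Lipschitz continuous, and $I(t)=\int_0^tf\dd Z$. Then, for $\gamma\le\gamma'\le1$,
\begin{align}
  |I(t)-I(s)| &\le C[Z]_{\gamma'}\|f\|_{C^\beta([s,t])}(t-s)^{\gamma'}, \label{2.Y1} \\
  \sup_{[0,t]}|I|+\|I\|_{\gamma,t} &\le C[Z]_\gamma\|f\|_{\beta,t}. \label{2.Y2}
\end{align}
\end{lemma}

\begin{proof}
We extend $Z$ by $Z(0)$ to negative times. Let $J$ be an interval of length $\ell$, and let $f_k$ be obtained by averaging $f$ over the dyadic subintervals of length $\ell_k=2^{-k}\ell$. Then $f_k\to f$ in $L^1(J)$, the function $f_k-f_{k-1}$ is constant on these subintervals, and its $L^1(J)$ norm is at most $\int_{J\cap(J+\ell_k)}|f(v)-f(v-\ell_k)|\dd v$. Hence,
\begin{align*}
  \bigg|\int_Jf\dd Z\bigg|\le[Z]_{\gamma'}\bigg(\ell^{\gamma'-1}\int_J|f|\dd v
  +\sum_{k\ge1}\ell_k^{\gamma'-1}\int_{J\cap(J+\ell_k)}|f(v)-f(v-\ell_k)|\dd v\bigg).
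\end{align*}
Since $\beta+\gamma>1$, the choice $J=[s,t]$ gives \eqref{2.Y1}. Now let $\gamma'=\gamma$. The choice $J=[0,r]$ bounds $|I(r)|$. Finally, we take $J=[r-\ell,r]$ and integrate over $r\in(0,t)$, which bounds $\omega_t(I;\ell)$ by $C[Z]_\gamma\ell^\gamma\|f\|_{\beta,t}$.
\end{proof}

We rewrite the system in terms of $X$ and the sensed concentrations $U_j(t)=c(X_j(t),t)$. For any continuous process $U=(U_1,\ldots,U_m)$, set $A_{il}(s)=a_{il}(U_l(s),s)$ and $B_{ji}(r)=b_{ji}(U_j(r),r)$, where $A(s)=A(0)$ for $s<0$, and define
\begin{align*}
  \Gamma^\eps_{ji}(X,U)(t) &= \cin_i(X_j(t),t)
  +\sum_l\int_0^tA_{il}(s)K_i^\eps\big(X_j(t)-X_l(s),t-s\big)\dd s, \\
  \Psi_j^\eps(X,U)(t) &= \sum_i\int_0^tB_{ji}(r)\na\cin_i(X_j(r),r)\dd r
  +\sum_{i,l}\int_0^TS^\eps_{ijl,\tau}(t)\dd\tau, \\
  S^\eps_{ijl,\tau}(t) &= \int_0^t1_{\{r>\tau\}}G_\tau(r)
  \na K_i^\eps\big(X_j(r)-X_l(r-\tau),\tau\big)\dd r, \quad
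  G_\tau(r)=B_{ji}(r)A_{il}(r-\tau).
\end{align*}
For $\eps>0$, the regularized system reads as $U^\eps=\Gamma^\eps(X^\eps,U^\eps)$, $\varphi^\eps=\Psi^\eps(X^\eps,U^\eps)$. For $\eps=0$, it is important that we integrate over $r$ first. For admissible families, we have
\begin{align}\label{2.Xhol}
  \big(|X(t)-X(s)|^2+|t-s|\big)^\nu\le R|t-s|^\beta,
\end{align}
because $\beta/(2\nu)<1/2$. By \eqref{2.hol}, the sensed concentrations then satisfy $[U]_\beta\le R$.

We decompose the self-interaction $l=j$. Writing $\Delta_\tau f(r)=f(r)-f(r-\tau)$, we have
\begin{align}\label{2.split}
  S^\eps_{ijj,\tau}(t)=\int_0^tG_\tau\dd Z_\tau+\int_0^tG_\tau N_\tau\dd r,
\end{align}
where
\begin{align*}
  \mu^\eps(\tau) &= \E\na K_i^\eps(\sigma_jW_j(\tau),\tau)
  = e^{-\lambda_i\tau}\na\big(\Phi_{(D_i+\sigma_j^2/2)\tau+\eps}*\eta\big)(0), \\
  Z_\tau(t) &= \int_0^t1_{\{r>\tau\}}
  \big(\na K_i^\eps(\sigma_j\Delta_\tau W_j(r),\tau)-\mu^\eps(\tau)\big)\dd r, \\
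  N_\tau(r) &= 1_{\{r>\tau\}}\big(\mu^\eps(\tau)+\na K_i^\eps(\Delta_\tau X_j(r),\tau)
  -\na K_i^\eps(\sigma_j\Delta_\tau W_j(r),\tau)\big).
\end{align*}
By (A5), the functions $\mu^\eps$, $\eps\in[0,1]$, are uniformly integrable on $(0,T)$. By \eqref{2.K1},
\begin{align}\label{2.N}
  |N_\tau(r)|\le|\mu^\eps(\tau)|+C\min\big\{\tau^{\kappa-2}|\Delta_\tau\varphi(r)|,\,
  \tau^{\kappa-3/2}\big\}.
\end{align}

\begin{lemma}\label{lem.tail}
For $\eps\in[0,1]$ and all $h\le T$,
\begin{align}\label{2.Z}
  \int_0^h[Z_\tau]_{\gamma+\theta}\dd\tau\le Rh^\theta.
\end{align}
If $X$ belongs to an admissible family and $[U]_\beta\le R$, then $\Psi^\eps(X,U)$ is well defined for $\eps\in[0,1]$. The contribution of the ages $\tau<h_k$ tends to zero in $C^\gamma([0,T])$ in probability as $k\to\infty$, uniformly with respect to the family and $\eps$.
\end{lemma}

\begin{proof}
The integrand of $Z_\tau$ is centered and bounded by $C\tau^{\kappa-3/2}$. We cut $[s,t]$ into consecutive blocks of length $\tau$, the last one possibly shorter. The integrals over the even blocks are independent, and so are those over the odd blocks. Hoeffding's inequality gives
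\begin{align*}
  \|Z_\tau(t)-Z_\tau(s)\|_p\le C_p\tau^{\kappa-3/2}\min\big\{t-s,\sqrt{\tau(t-s)}\big\}
  \le C_p\tau^{2\theta-1}(t-s)^{\gamma+2\theta}.
\end{align*}
By Kolmogorov's criterion, $\E\int_0^T\tau^{-\theta}[Z_\tau]_{\gamma+\theta}\dd\tau\le C$, which proves \eqref{2.Z}.

We use \eqref{2.K1} and \eqref{2.M1} for $l\ne j$, and \eqref{2.Y1}, \eqref{2.split}--\eqref{2.Z} for $l=j$. Since $\tau^{\kappa-2+\gamma}=\tau^{4\theta-1}$, the integral over $\tau$ converges absolutely. The $\gamma$-H\"older seminorm of its part over $(0,h_k)$ is at most $R(h_k^\theta+\sum_{i,j}\int_0^{h_k}|\mu^\eps|\dd\tau)$.
\end{proof}

For the ages $\tau>h_k$, we can use \eqref{2.K3}. Thus, in the situation of Lemma \ref{lem.tail},
\begin{align}\label{2.cons}
  [\Psi^\eps(X,U)-\Psi^0(X,U)]_\gamma\to0\quad\mbox{in probability as }\eps\to0,
\end{align}
uniformly with respect to the family. If \eqref{2.mild} holds, the sum in \eqref{2.sol} differs from $\Psi_j^\eps(X,U)(t)$ only in the mollification of $\cin$, whose effect vanishes by dominated convergence. Consequently, if $\varphi\in C^\gamma([0,T])$ a.s., then \eqref{2.sol} is equivalent to $\varphi=\Psi^0(X,U)$.

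Next, we derive the uniform estimate.

\begin{lemma}\label{lem.apriori}
The family $(X^\eps)_{0<\eps\le1}$ is admissible.
\end{lemma}

\begin{proof}
Let $0<\ell\le\min\{1,T\}$. Since $\varphi^\eps$ is Lipschitz continuous, the function
\begin{align*}
  t\mapsto\sup\big\{|\varphi^\eps(v)-\varphi^\eps(s)|/(v-s)^\gamma:\
  0\le s<v\le t,\ v-s\le\ell\big\}
\end{align*}
is continuous and starts from zero. Let $T_\ell$ be the first time at which it equals one, with $T_\ell=\infty$ if there is none. Lemma \ref{lem.cross}(i) applies to the process with drift part $\varphi^\eps(\cdot\wedge T_\ell)$, which coincides with $X^\eps$ up to time $T_\ell$.

Let $s<t\le T_\ell\wedge T$ and $t-s\le\ell$. We estimate the contributions to $\varphi^\eps(t)-\varphi^\eps(s)$, with $R$ being tight in both $\eps$ and $\ell$. The term with $\cin$ contributes at most $C(t-s)$, and the terms with $l\ne j$ contribute at most $R(t-s)^{\gamma+\theta}$. By \eqref{2.hol}, we have $\|G_\tau\|_{C^\beta([s,t])}\le C(1+[W]_{\beta/(2\nu)})$. Hence, by \eqref{2.Y1} and \eqref{2.Z}, the first term in \eqref{2.split} contributes at most $R(t-s)^{\gamma+\theta}$. By \eqref{2.N}, the second term contributes at most
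\begin{align*}
  C(t-s)\bigg(1+\int_0^\ell\tau^{4\theta-1}\dd\tau
  +\int_\ell^\infty\tau^{\kappa-3/2}\dd\tau\bigg)
  \le C(t-s)\ell^{\kappa-1/2}\le C\ell^{4\theta}(t-s)^\gamma.
\end{align*}
Altogether, $1\le R\ell^\theta$ on $\{T_\ell\le T\}$. So $\Prob(T_\ell\le T)\to0$ as $\ell\to0$, uniformly in $\eps$. On the complementary event, $[\varphi^\eps]_\gamma\le1+T/\ell$.
\end{proof}

The key step is the following stability estimate.

\begin{lemma}\label{lem.stab}
Let the assumptions of Theorem \ref{thm.ex} hold. Let $X$, $\bar X$ belong to admissible families, $[U]_\beta+[\bar U]_\beta\le R$, and
\begin{align*}
  \varphi=\Psi^0(X,U)+E_1, \quad U=\Gamma^0(X,U)+E_2, \quad E_1(0)=0,\ E_2(0)=0,
\end{align*}
and likewise for $(\bar X,\bar U)$ with $\bar E_1$, $\bar E_2$. Then $y(t)=\sup_{[0,t]}|X-\bar X|$ satisfies \eqref{2.osg} for suitable $f_k$, with a tight $R$ and $\Err=[E_1]_\gamma+[\bar E_1]_\gamma+[E_2]_\beta+[\bar E_2]_\beta$.
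\end{lemma}

\begin{proof}
We extend $\delta=X-\bar X$ and $u=U-\bar U$ by zero to negative times and set
\begin{align*}
  P=\Err+\int_0^tyg\dd r, \quad Q=\int_0^T\tau^{\kappa-2}\omega_t(\delta;\tau)\dd\tau,
  \quad Q_0=\int_0^T\tau^{-1}\omega_t(\delta;\tau)\dd\tau.
\end{align*}
These quantities are finite, since $\delta\in C^\gamma$ and $g\in L^1(0,T)$. Averaging $\omega_t(\delta;\ell)\le\omega_t(\delta;\tau)+\omega_t(\delta;\ell-\tau)$ over $\tau\in(0,\ell)$ shows that
\begin{align}\label{2.om}
  \omega_t(\delta;\ell)\le2\ell^{1-\kappa}Q\quad\mbox{for }\ell\le T.
\end{align}
Moreover, $\tau^{\kappa-1/2}w\le C\tau^{2\kappa-3/2}$, which is integrable since $\kappa>1/4$. Thus, by the Cauchy--Schwarz inequality and $g\ge T^{-1/2}$,
\begin{align}\label{2.g}
  1+\int_0^T\tau^{-1/2}w(r,\tau)\dd\tau\le Cg(r)^{1/2}\le Cg(r).
\end{align}

{\em Step 1: Integral norms of $u$.} We have $u=I_1+I_2+I_3+E_2-\bar E_2$, with components
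\begin{align*}
  I_1(r) &= v(r)\cdot\delta_j(r), \quad
  v(r)=\int_0^1\na\cin_i(X_j^{(\zeta)}(r),r)\dd\zeta, \\
  I_2(r) &= \sum_l\int_0^r(A_{il}-\bar A_{il})(s)K_i\big(X_j(r)-X_l(s),r-s\big)\dd s, \\
  I_3(r) &= \sum_l\int_0^r\bar A_{il}(s)H(r,s)\cdot\big(\delta_j(r)-\delta_l(s)\big)\dd s,
\end{align*}
where $H(r,s)=\int_0^1\na K_i(X_j^{(\zeta)}(r)-X_l^{(\zeta)}(s),r-s)\dd\zeta$. By \eqref{2.K1} and \eqref{2.g},
\begin{align*}
  |u(r)|\le C\bigg(\Err+y(r)g(r)^{1/2}
  +\int_0^r\frac{|\Delta_\tau\delta(r)|}{\tau^{(\alpha+1)/2}}\dd\tau
  +\int_0^r(r-s)^{\kappa-1}|u(s)|\dd s\bigg).
\end{align*}
We remove the last term by \eqref{2.gron}. Note that $\tau^{-(\alpha+1)/2}\le C\tau^{\kappa-3/2}$ and, by \eqref{2.om}, $\|\Delta_\tau\delta\|^2_{L^2(0,t)}\le4y(t)\tau^{1-\kappa}Q$. Hence,
\begin{align}
  \|u\|_{L^1(0,t)} &\le C(P+Q), \quad
  \|u\|_{L^2(0,t)}\le C\Err+C\sqrt{y(t)(P+Q)}, \label{2.u1} \\
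  \|u\|_{L^1(0,t)} &\le C(P+Q_0)\quad\mbox{if }\alpha\le1. \label{2.u2}
\end{align}

{\em Step 2: Increments of $u$.} We claim that
\begin{align}\label{2.u3}
  \|u\|_{\beta,t}\le R(P+Q).
\end{align}
Let $0<\ell\le T$ and $r'=r-\ell$. Terms evaluated at $r'\le0$ are zero. For $r'>0$, estimates \eqref{2.cin} and \eqref{2.Xhol} give $|v(r)-v(r')|\le R\ell^\beta(r')^{-\nu}$. Therefore,
\begin{align*}
  |I_1(r)-I_1(r')|\le C|\Delta_\ell\delta(r)|+R\ell^\beta y(r')g(r').
\end{align*}
By \eqref{2.K2} with $q=0$, \eqref{2.Xhol}, and the integrability of $\tau^{\kappa-1-\nu}$, we have $\omega_t(I_2;\ell)\le R\ell^\beta\|u\|_{L^1(0,t)}$. For $I_3$, we introduce
\begin{align*}
  V(r)=y(r)g(r)+\int_0^r\tau^{\kappa-2}|\Delta_\tau\delta(r)|\dd\tau,
  \quad\mbox{so that }\int_0^tV\dd r\le P+Q.
\end{align*}
Since $\tau^{-1/2}\le(2\ell)^\nu\tau^{-1/2-\nu}$ for $\tau\le2\ell$, the times $s>r-2\ell$ contribute at most $C\ell^\nu V(r)$ to $I_3(r)$ and at most $C\ell^\nu V(r')$ to $I_3(r')$. For $s\le r-2\ell$, the difference of the integrands equals $\bar A_{il}(s)$ times
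\begin{align*}
  H(r,s)\cdot\Delta_\ell\delta_j(r)
  +\big(H(r,s)-H(r',s)\big)\cdot\big(\delta_j(r')-\delta_l(s)\big).
\end{align*}
The integral of the first term is at most $C\ell^{\kappa-1/2}|\Delta_\ell\delta(r)|$. To the second term, we apply \eqref{2.K2} with $q=1$. If $l=j$, both fractions in \eqref{2.K2} are at most $C(r'-s)^{\kappa-2}$. If $l\ne j$, we keep them and use $|\delta_j(r')-\delta_l(s)|\le2y(r')\le2y(r)$. This gives
\begin{align*}
  |I_3(r)-I_3(r')|\le C\ell^{\kappa-1/2}|\Delta_\ell\delta(r)|
  +R\ell^\beta\big(V(r)+V(r')\big).
\end{align*}
We integrate over $r\in(0,t)$ and use \eqref{2.om}, \eqref{2.u1}, and $\|E_2-\bar E_2\|_{\beta,t}\le T\Err$ to obtain \eqref{2.u3}.

{\em Step 3: The drift.} Let $\mathcal N(f)=\sup_{[0,t]}|f|+\|f\|_{\gamma,t}$. If $f(0)=0$, then $\mathcal N(f)\le C[f]_\gamma$ and, for absolutely continuous $f$, also $\mathcal N(f)\le C\int_0^t|f'|\dd r$. We estimate $\mathcal N$ for each part of $\Psi^0(X,U)-\Psi^0(\bar X,\bar U)$, using $|G_\tau-\bar G_\tau|(r)\le C(|u(r)|+|u(r-\tau)|)$.

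By \eqref{2.cin}, the terms with $\cin$ contribute at most $C\|u\|_{L^1(0,t)}+CP$.

Let $l\ne j$. The ages $\tau<h_k$ contribute at most $Rh_k^\theta$, by \eqref{2.M1} applied to $X$ and $\bar X$ separately. For $\tau>h_k$, the difference of the kernels contributes at most $C\int_0^tyg_k\dd r$. The difference of the coefficients contributes, with $w$ and $g$ formed from $X$ alone, at most
\begin{align*}
  C\int_0^t\int_0^T|G_\tau-\bar G_\tau|\tau^{-1/2}w\dd\tau\dd r
  &\le C\bigg(\int_0^T\tau^{2\kappa-3/2}\|G_\tau-\bar G_\tau\|_{L^2(0,t)}^2\dd\tau
  \int_0^tg\dd r\bigg)^{1/2} \\
  &\le R\|u\|_{L^2(0,t)}.
\end{align*}

Let $l=j$. We have $\int_0^T\sup_r|N_\tau(r)|\dd\tau\le R$ and $|N_\tau-\bar N_\tau|\le C\tau^{\kappa-2}|\Delta_\tau\delta|$. Thus, the second term in \eqref{2.split} contributes at most $R\|u\|_{L^1(0,t)}+CQ$. Since $Z_\tau$ is the same for both processes, it remains to estimate
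\begin{align*}
  I_4=\int_0^T\bigg(\int_0^{\,\cdot}(G_\tau-\bar G_\tau)\dd Z_\tau\bigg)\dd\tau.
\end{align*}
In case (a), we use \eqref{2.Y1} and \eqref{2.Z} for $\tau<h_k$, and $|Z_\tau'|\le C/\tau$ and \eqref{2.u2} for $\tau>h_k$. This gives $\mathcal N(I_4)\le Rh_k^\theta+C2^k(P+Q_0)$. In case (b), the difference $A-\bar A$ is the product of $u$ and the function $\int_0^1\na_ca(\bar U+\zeta u,\cdot)\dd\zeta$, whose $C^\beta$ norm is at most $R$. The same holds for $B-\bar B$. Multiplication by a $C^\beta$ function and the shift $f\mapsto f(\cdot-\tau)$ are bounded operations for $\|\cdot\|_{\beta,t}$, and $A-\bar A$ vanishes for negative times since $u(0)=0$. Hence, $\|G_\tau-\bar G_\tau\|_{\beta,t}\le R\|u\|_{\beta,t}$, and \eqref{2.Y2}, \eqref{2.Z}, and \eqref{2.u3} give $\mathcal N(I_4)\le R(P+Q)$.

{\em Step 4: Absorption.} We add these bounds, insert \eqref{2.u1}, and use $R\sqrt{y(P+Q)}\le y/4+R^2(P+Q)$. In both cases,
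\begin{align*}
  \mathcal N(\delta)\le\frac14\mathcal N(\delta)+R\big(h_k^\theta+2^kP+Q+2^kQ_0\big)
  +C\int_0^tyg_k\dd r.
\end{align*}
We have $\omega_t(\delta;\tau)\le\min\{\tau^\gamma\mathcal N(\delta),2\int_0^ty\dd r\}$. Splitting $Q$ at $\tau_0\le\min\{1,T\}$ and $Q_0$ at $4^{-k}\tau_0$ yields
\begin{align*}
  Q+2^kQ_0\le C\tau_0^{4\theta}\mathcal N(\delta)
  +C\big(\tau_0^{\kappa-1}+2^k\log(4^kT/\tau_0)\big)\int_0^ty\dd r.
\end{align*}
We choose $\tau_0$, depending on $R$ but not on $k$, such that $CR\tau_0^{4\theta}\le1/4$. As $\mathcal N(\delta)$ is finite, we arrive at
\begin{align*}
  y(t)\le R2^k(\Err+h_k^\theta)+\int_0^tyf_k\dd r, \quad f_k=R\big(2^k(k+g)+g_k\big).
\end{align*}
By \eqref{2.M2}, the functions $f_k$ satisfy the second inequality in \eqref{2.osg} after enlarging $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.ex}]
By Lemma \ref{lem.apriori}, the pairs $(X^\eps,U^\eps)$ satisfy the hypotheses of Lemma \ref{lem.stab} with
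\begin{align*}
  E_1^\eps=(\Psi^\eps-\Psi^0)(X^\eps,U^\eps), \quad
  E_2^\eps=(\Gamma^\eps-\Gamma^0)(X^\eps,U^\eps).
\end{align*}
We know from \eqref{2.cons} that $[E_1^\eps]_\gamma\to0$ in probability. By \eqref{2.K3}, $\sup|E_2^\eps|\le C\eps^{\kappa_0}$, while the proof of \eqref{2.hol} shows that $[E_2^\eps]_{\beta'}\le R$ for fixed $\beta'\in(\beta,\nu)$. By interpolation, $[E_2^\eps]_\beta\to0$ in probability. Lemmas \ref{lem.osg} and \ref{lem.stab} give, for all numbers $R_0\ge1$ and $\zeta>0$,
\begin{align*}
  \Prob\big(\sup|X^\eps-X^{\eps'}|>\zeta\big)
  \le\Prob(R>R_0)+\Prob\big(\Err>\Err_0(R_0,\zeta)\big).
\end{align*}
We let $\eps,\eps'\to0$ and then $R_0\to\infty$. It follows that $X^\eps$ converges uniformly in probability to a process $X$, which is adapted to the augmented filtration of $(X^0,W)$. Tightness and the lower semicontinuity of $[\,\cdot\,]_\gamma$ show that $[\varphi]_\gamma<\infty$ a.s. By \eqref{2.hol} and \eqref{2.cont}, we have $c^\eps\to c:=c^0[X]$ and $U^\eps\to U$ uniformly in probability.

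We pass to the limit in $\varphi^\eps=\Psi^\eps(X^\eps,U^\eps)$. The terms with $\cin$ and the ages $\tau>h_k$ converge by dominated convergence, and the ages $\tau<h_k$ are uniformly negligible by Lemma \ref{lem.tail}. Thus, $\varphi=\Psi^0(X,U)$, and $(X,c)$ is a strong solution.

Let $(\bar X,\bar c)$ be another solution with $\bar\varphi\in C^{3/4}([0,T])$ a.s. The single process $\bar X$ forms an admissible family, and Lemma \ref{lem.stab} applies with $\Err=0$. Lemma \ref{lem.osg} gives $\bar X=X$, and Lemma \ref{lem.pde} gives $\bar c=c$.
\end{proof}


\section{The whole subcritical range}\label{sec.sub}

The previous proof needs $\kappa>1/4$. When the coefficients do not depend on the concentrations, this restriction can be removed. In this section, let $a_{il}=a_{il}(t)$, $b_{ji}=b_{ji}(t)$, and let $\eta$ be even. The parameters $\kappa$ and $\gamma$ are arbitrary within the ranges fixed before Lemma \ref{lem.K}. For $x\in\R^{dm}$ and a continuous path $\xi$, define
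\begin{align*}
  F_j^\eps(r,\tau,x)=\sum_{i=1}^nb_{ji}(r)a_{ij}(r-\tau)\na K_i^\eps(x_j,\tau), \quad
  \Theta^\eps(\xi)(t)=\int_0^t\int_0^rF^\eps\big(r,\tau,\Delta_\tau\xi(r)\big)\dd\tau\dd r.
\end{align*}
For $\eps>0$, let $Y^\eps$ be the solution to $Y^\eps=\sigma W+\Theta^\eps(Y^\eps)$. It describes isolated walkers that sense only their own signals.

\begin{theorem}[All subcritical sources]\label{thm.sub}
Let {\rm (A1)--(A4)} hold with any $\alpha<2$, let $\eta$ be even, and let $a_{il}$ and $b_{ji}$ be independent of $c$. Then $Y^\eps\to Y$ and $(X^\eps,c^\eps)\to(X,c)$ uniformly in probability, where $(X,c)$ is a strong solution to \eqref{1.X}--\eqref{1.ic}. For $1/2<\gamma<\min\{1,(3-\alpha)/2\}$, the seminorms $[X^\eps-\sigma W]_\gamma$ are tight, and $(X,c)$ is the only solution such that, a.s., $X-\sigma W\in C^\gamma([0,T])$ and $X-Y$ is absolutely continuous.
\end{theorem}

We expand $X$ around $Y$ instead of $\sigma W$, in the manner of Da Prato and Debussche \cite{DaDe03}. To construct $Y$, we use symmetry to control its mean and the Malliavin derivative to control its fluctuations. This strategy is borrowed from the spectral gap approach to singular stochastic PDEs \cite{LOTT24}; here it is applied to the solution itself. Let $G$ be a continuously Fr\'echet differentiable functional of $W$ with bounded derivative, and let $\mathcal D$ be the Malliavin derivative. The Clark--Ocone formula $G-\E G=\int_0^T\E[\mathcal D_sG\,|\,\F_s]\dd W(s)$ \cite[Prop.~1.3.14]{Nua06} and the Burkholder--Davis--Gundy inequality give, for $p\ge2$,
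\begin{align}\label{3.poin}
  \|G-\E G\|_p\le C_p\bigg(\int_0^T\|\mathcal D_sG\|_p^2\dd s\bigg)^{1/2}.
\end{align}

\begin{lemma}\label{lem.Y}
There is a process $Y$ such that $Y^\eps-\sigma W\to Y-\sigma W$ in $L^p(\Omega;C^{\gamma+\theta}([0,T]))$ for all $p<\infty$. The family $(Y^\eps-\sigma W)_{0<\eps\le1}$ is bounded in this space, and $\Theta^\eps(Y)(t)\to Y(t)-\sigma W(t)$ in probability for every $t$.
\end{lemma}

\begin{proof}
For $\eps>0$, the function $F^\eps$ is odd in $x$ and has bounded derivatives of all orders in $x$. Hence, the map $W\mapsto Y^\eps$ is odd and continuously differentiable with bounded derivative. In particular, $\E Y^\eps=0$. Differentiating the equation, we find that $\mathcal D_sY^\eps(t)=\sigma+\int_s^tJ^\eps(r,s)\dd r$ for $t\ge s$, where $\sigma$ is regarded as a diagonal matrix and
\begin{align}
  J^\eps(r,s) &= M^\eps(r,s)\sigma+\int_s^rM^\eps(r,v)J^\eps(v,s)\dd v, \label{3.J} \\
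  M^\eps(r,v) &= \int_{r-v}^r\na F^\eps\big(r,\tau,\Delta_\tau Y^\eps(r)\big)\dd\tau.
  \nonumber
\end{align}
Since $|\na F^\eps|\le C\tau^{\kappa-2}$, we have $|M^\eps(r,v)|\le C(r-v)^{\kappa-1}$. Then \eqref{2.gron} yields the deterministic bound $|J^\eps(r,s)|\le C(r-s)^{\kappa-1}$, uniformly in $\eps$.

Let $0<\eps'\le\eps$, $\delta=Y^\eps-Y^{\eps'}$, $p\ge2$, and
\begin{align*}
  z(t)=\eps^{\kappa_0}+\sup_{0\le t_1<t_2\le t}
  \frac{\|\delta(t_2)-\delta(t_1)\|_p}{(t_2-t_1)^{1/2}}.
\end{align*}
This function is nondecreasing. It is finite, since $\delta$ has a deterministic Lipschitz constant. By \eqref{2.K1} and \eqref{2.K3},
\begin{align*}
  |\na F^\eps(r,\tau,x)-\na F^{\eps'}(r,\tau,x')|
  \le C\tau^{\kappa-2}\big(\eps^{\kappa_0}+\tau^{-1/2}|x-x'|\big),
\end{align*}
so that $\|(M^\eps-M^{\eps'})(r,v)\|_p\le Cz(r)(r-v)^{\kappa-1}$. We subtract the equations \eqref{3.J} for $\eps$ and $\eps'$ and use the deterministic bounds and \eqref{2.gron}. This gives $\|(J^\eps-J^{\eps'})(r,s)\|_p\le Cz(r)(r-s)^{\kappa-1}$. By \eqref{3.poin} and Young's convolution inequality,
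\begin{align}\label{3.incr}
  \|\delta(t_2)-\delta(t_1)\|_p
  \le C\bigg(\int_0^{t_2}\bigg(\int_{t_1\vee s}^{t_2}z(r)(r-s)^{\kappa-1}\dd r\bigg)^2
  \dd s\bigg)^{1/2}\le C\|z\|_{L^q(t_1,t_2)}
\end{align}
whenever $1/2\le1/q<1/2+\kappa$. We take $1/q=\gamma$ if $t_2-t_1\le\ell$ and $q=2$ otherwise:
\begin{align*}
  z(t)\le\eps^{\kappa_0}+C\ell^{\gamma-1/2}z(t)+C\ell^{-1/2}\|z\|_{L^2(0,t)}.
\end{align*}
For small $\ell$, the second term is absorbed, and Gronwall's lemma for $z^2$ shows that $z\le C\eps^{\kappa_0}$. Now \eqref{3.incr} with $1/q=\gamma+2\theta$ and Kolmogorov's criterion give $\|[\delta]_{\gamma+\theta}\|_p\le C\eps^{\kappa_0}$ for large $p$. This proves the convergence and, with $\eps=1$, the boundedness.

Finally, $G=\Theta^\eps(Y^{\eps'})(t)-\Theta^{\eps'}(Y^{\eps'})(t)$ is odd in $W$. Its derivative $\mathcal D_sG$ is the integral over $r\in(s,t)$ of the right-hand side of \eqref{3.J} for $\eps'$, with $\na F^{\eps'}$ replaced by $\na F^\eps-\na F^{\eps'}$ in the definition of $M^{\eps'}$. Hence, $|\mathcal D_sG|\le C\eps^{\kappa_0}$, and \eqref{3.poin} gives $\|G\|_2\le C\eps^{\kappa_0}$. The limit $\eps'\to0$ yields $\|\Theta^\eps(Y)(t)-Y(t)+\sigma W(t)\|_2\le C\eps^{\kappa_0}$.
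\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.sub}]
Given $\gamma$ as in the theorem, we choose $\kappa$ such that $\gamma<1/2+\kappa$. Let $f^\eps(X)$ be the part of the velocity that is due to $\cin$ and to the other walkers, so that $\Psi^\eps=\Theta^\eps(X)+\int_0^{\,\cdot}f^\eps(X)\dd r$ for $\eps>0$. For a continuous path $\xi$, an absolutely continuous path $\psi$, and $\eps\ge0$, set
\begin{align*}
  L^\eps(\xi,\psi)(r)=\int_0^r\Big(F^\eps\big(r,\tau,\Delta_\tau(\xi+\psi)(r)\big)
  -F^\eps\big(r,\tau,\Delta_\tau\xi(r)\big)\Big)\dd\tau.
\end{align*}
The bound $|\na F^\eps|\le C\tau^{\kappa-2}$ shows that
\begin{align}\label{3.L}
  |L^\eps(\xi,\psi)-L^\eps(\xi,\bar\psi)|\le Ct^{\kappa-1}*|\psi'-\bar\psi'|.
\end{align}
It also shows that the ages $\tau<h_k$ contribute at most $Ch_k^\kappa\|\psi'\|_{L^1(0,T)}$ to the $L^1(0,T)$ norm of $L^\eps(\xi,\psi)$. By \eqref{2.M1}, they contribute at most $Rh_k^\theta$ to that of $f^\eps(X)$ if $X$ belongs to an admissible family. We refer to these two facts as the tail bounds.

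{\em Step 1: Reformulation.} Let $X=X^0+Y+\psi$, where $\psi$ is absolutely continuous and $X-\sigma W\in C^\gamma$ a.s. Then $\Psi^\eps=\Theta^\eps(Y)+\int_0^{\,\cdot}(L^\eps(Y,\psi)+f^\eps(X))\dd r$. By Lemma \ref{lem.Y}, the tail bounds, and \eqref{2.K3}, we can let $\eps\to0$ in each term. Hence, \eqref{2.sol} is equivalent to
\begin{align}\label{3.psi}
  \psi'=L^0(Y,\psi)+f^0(X), \quad \psi(0)=0.
\end{align}

{\em Step 2: Uniform estimate.} We write $X^\eps=X^0+Y^\eps+\psi_\eps$. Then $\psi_\eps'=L^\eps(Y^\eps,\psi_\eps)+f^\eps(X^\eps)$. By \eqref{3.L} with $\bar\psi=0$ and \eqref{2.gron},
\begin{align*}
  \int_s^t|\psi_\eps'|\dd r\le C\sup\bigg\{\int_J|f^\eps(X^\eps)|\dd r:\
  J\subset[0,t]\mbox{ is an interval},\ |J|\le t-s\bigg\}.
\end{align*}
Let $T_\ell$ be as in the proof of Lemma \ref{lem.apriori}. For $t\le T_\ell\wedge T$ and $t-s\le\ell$, the right-hand side is at most $R(t-s)^{\gamma+\theta}$ by Lemma \ref{lem.cross}(i). Together with Lemma \ref{lem.Y}, this gives $1\le R\ell^\theta$ on $\{T_\ell\le T\}$. As before, $(X^\eps)$ is admissible. By the last display and \eqref{2.M1}, the norms $\|\psi_\eps'\|_{L^1(0,T)}$ are tight as well.

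{\em Step 3: Convergence and uniqueness.} The tail bounds, \eqref{2.K3}, and Lemma \ref{lem.Y} show that
\begin{align*}
  E^\eps:=\psi_\eps'-L^0(Y,\psi_\eps)-f^0(X^\eps)\to0
  \quad\mbox{in }L^1(0,T),\mbox{ in probability}.
\end{align*}
We set
\begin{align*}
  y(t)=\sup_{[0,T]}|Y^\eps-Y^{\eps'}|+\int_0^t|\psi_\eps'-\psi_{\eps'}'|\dd r, \quad
  \Err=y(0)+\|E^\eps-E^{\eps'}\|_{L^1(0,T)}.
\end{align*}
Then $|X^\eps-X^{\eps'}|\le y(t)$ on $[0,t]$. By \eqref{3.L} and \eqref{2.gron}, followed by \eqref{2.K1}, \eqref{2.cin}, and \eqref{2.M1},
\begin{align*}
  y(t)\le C\Err+C\int_0^t|f^0(X^\eps)-f^0(X^{\eps'})|\dd r
  \le C\Err+Rh_k^\theta+C\int_0^ty(g+g_k)\dd r.
\end{align*}
In view of \eqref{2.M2}, Lemma \ref{lem.osg} applies. Thus, $\psi_\eps'$ converges in $L^1(0,T)$ in probability, and $X^\eps\to X=X^0+Y+\psi$ with an absolutely continuous $\psi$. By Step 2, $X-\sigma W\in C^\gamma$ a.s. Estimate \eqref{3.L} and the tail bounds allow us to pass to the limit in the definition of $E^\eps$, which gives \eqref{3.psi}. The convergence of $c^\eps$ follows from \eqref{2.cont}. Finally, two solutions in the stated class satisfy \eqref{3.psi} by Step 1, and the same estimate with $\Err=0$ shows that they coincide.
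\end{proof}


\section{Discussion of the assumptions}\label{sec.disc}

The planar Dirac source is even and satisfies the bound in (A4) with $\alpha=2$. We show that the tightness statement of Theorem \ref{thm.sub} fails for it, so that the theorem does not extend to $\alpha=2$. We make no claim about the convergence of $X^\eps$ in weaker topologies. For a deterministic walker, the limit $\eps\to0$ is discussed in \cite[Section 4]{GeJu25}.

\begin{proposition}
Let $d=2$, $m=n=1$, $\eta=\delta_0$, $\lambda=0$, $c^0=0$, $X^0=0$, and let $a$ and $b$ be nonzero constants. Then $[X^\eps-\sigma W]_\gamma\to\infty$ in probability as $\eps\to0$, for every $\gamma\in(1/2,1]$.
\end{proposition}

\begin{proof}
The velocity of the drift part $\varphi^\eps$ equals $ab\int_0^t\na\Phi_{\eps+D(t-s)}(X^\eps(t)-X^\eps(s))\dd s$, and the solution exists for all $t\ge0$. Since $d=2$, the process $\eps^{-1/2}\varphi^\eps(\eps\,\cdot)$ has the same law as $\varphi^1$. Hence, for $\eps\le T$, the seminorm $[\varphi^\eps]_\gamma$ stochastically dominates $\eps^{1/2-\gamma}\sup_{[0,1]}|\varphi^1|$. It remains to show that this supremum is a.s.\ positive. Where it vanishes, so does
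\begin{align*}
  v(t)=\int_0^t\na\Phi_{1+D(t-s)}\big(\sigma W(t)-\sigma W(s)\big)\dd s, \quad 0\le t\le1.
\end{align*}
By It\^o's formula, $v$ is a semimartingale with martingale part $\int\sigma H\dd W$, where $H(t)=\int_0^t\na^2\Phi_{1+D(t-s)}(\sigma W(t)-\sigma W(s))\dd s$. As $H(t)/t\to\na^2\Phi_1(0)\ne0$ for $t\to0$, the quadratic variation of $v$ is a.s.\ positive. So $v$ vanishes identically with probability zero.
\end{proof}

Assumption (A2) differs from \cite[Theorem 1]{GeJu25}, which is stated for $c^0\in L^2(\R^d)$. The Lipschitz estimates in \cite[Lemmas 5 and 6]{GeJu25} do not account for the term $\cin$, and the next example shows that an additional hypothesis on the initial data is needed, whatever the profile $\eta$.

\begin{proposition}
Let $d=m=n=1$, $a=0$, $b=\sigma=D=\lambda=1$, $X^0=0$, and $c^0(x)=-|x|^{-1/4}1_{\{|x|\le1\}}\in L^2(\R)$, so that $c(t)=e^{-t}\Phi_t*c^0$ solves \eqref{1.c}. Then \eqref{1.X} has two different strong solutions, both with an absolutely convergent drift integral.
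\end{proposition}

\begin{proof}
The function $v=\pa_xc$ is odd in $x$, and it is bounded and Lipschitz continuous away from $t=0$. For $t^{4/9}/4\le x\le2t^{4/9}$, we have $\sqrt t=o(x)$ as $t\to0$, so the singularities of $c^0$ make an exponentially small contribution to $v(x,t)$. Hence, $v(x,t)=(1/4+o(1))x^{-5/4}$, uniformly in this region. Moreover, $W(t)=o(t^{4/9})$ a.s. Therefore, there is a random $t_0>0$ such that, for $0<t\le t_0$,
\begin{align*}
  v\big(zt^{4/9}+W(t),t\big)-\frac{\dd}{\dd t}\big(zt^{4/9}\big)
  =\bigg(\frac{z^{-5/4}}{4}-\frac{4z}{9}+o(1)\bigg)t^{-5/9}
\end{align*}
is positive for $z=1/2$ and negative for $z=1$.

Let $\xi_k$ solve $\xi_k'=v(\xi_k+W,t)$ for $t\ge1/k$, with $\xi_k(1/k)=k^{-4/9}/2$. If $1/k<t_0$, comparison shows that $t^{4/9}/2\le\xi_k(t)\le t^{4/9}$ on $[1/k,t_0]$ and $\xi_{k+1}\ge\xi_k$. Thus, $\xi_k$ converges on $(0,T]$ to a process $\xi$ that is adapted to $W$ and solves the same equation. It satisfies $\xi(0+)=0$ and $\xi'(t)=O(t^{-5/9})$. Consequently, $X=\xi+W$ is a strong solution that is positive for small $t>0$. Applying the construction to $-W$ and changing the sign gives a strong solution, driven by $W$, that is negative for small $t>0$.
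\end{proof}


\begin{thebibliography}{99}

\bibitem{BuFa17} A.~Budhiraja and W.-T.~Fan. Uniform in time interacting particle approximations for nonlinear equations of Patlak--Keller--Segel type. {\em Electron. J. Probab.} 22 (2017).

\bibitem{CaGu16} R.~Catellier and M.~Gubinelli. Averaging along irregular curves and regularisation of ODEs. {\em Stoch. Process. Appl.} 126 (2016), 2323--2366.

\bibitem{DaDe03} G.~Da Prato and A.~Debussche. Strong solutions to the stochastic quantization equations. {\em Ann. Probab.} 31 (2003), 1900--1916.

\bibitem{FoTo23} N.~Fournier and M.~Toma\v{s}evi\'c. Particle approximation of the doubly parabolic Keller--Segel equation in the plane. {\em J. Funct. Anal.} 285 (2023). arXiv:2211.09627.

\bibitem{FoTo26} N.~Fournier and M.~Toma\v{s}evi\'c. Asymptotics of a two-species particle system associated to the doubly parabolic Keller--Segel equation in the plane. Preprint, 2026. arXiv:2607.25986.

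\bibitem{FOY21} M.~Fujii, I.~Okada, and E.~Yanagida. Isolated singularities in the heat equation behaving like fractional Brownian motions. {\em J. Math. Anal. Appl.} 504 (2021), no.~125322.

\bibitem{GaGe22} L.~Galeati and M.~Gerencs\'er. Solution theory of fractional SDEs in complete subcritical regimes. arXiv:2207.03475.

\bibitem{GeJu25} N.~Geltner and A.~J\"ungel. Chemotaxis guidance of random walkers modeling self-wiring of neural networks. Preprint, 2025. arXiv:2511.01653.

\bibitem{GiGr25} H.~Giles and L.~Gr\"afner. Construction of the 1d self-repelling Brownian polymer. Preprint, 2025. arXiv:2509.05286.

\bibitem{Hen81} D.~Henry. {\em Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Math. 840. Springer, Berlin, 1981.

\bibitem{JTT18} J.-F.~Jabir, D.~Talay, and M.~Toma\v{s}evi\'c. Mean-field limit of a particle approximation of the one-dimensional parabolic--parabolic Keller--Segel model without smoothing. {\em Electron. Commun. Probab.} 23 (2018). arXiv:1712.07490.

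\bibitem{LOTT24} P.~Linares, F.~Otto, M.~Tempelmayr, and P.~Tsatsoulis. A diagram-free approach to the stochastic estimates in regularity structures. {\em Invent. Math.} 237 (2024), 1469--1565.

\bibitem{Nua06} D.~Nualart. {\em The Malliavin Calculus and Related Topics}. Second edition. Springer, Berlin, 2006.

\bibitem{SeBe00} R.~Segev and E.~Ben-Jacob. Generic modeling of chemotactic based self-wiring of neural networks. {\em Neural Netw.} 13 (2000), 185--199.

\bibitem{You36} L.~C.~Young. An inequality of the H\"older type, connected with Stieltjes integration. {\em Acta Math.} 67 (1936), 251--282.

\bibitem{Yud63} V.~Yudovich. Non-stationary flow of an ideal incompressible liquid. {\em USSR Comput. Math. Math. Phys.} 3 (1963), 1407--1456.

\end{thebibliography}

\end{document}
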